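# TIGHT BOUNDS ON CONVEX FORMULATIONS OF THE INVERSE k-MAX PROBLEM WITH DISJOINT SETS OF FIXED SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse $k$-max problem asks for a cheapest change of weights that makes a prescribed feasible set optimal with respect to the $k$-th largest weight. For pairwise disjoint competing sets, Nhan, Nguyen, Hung and Toan proposed a nearly quadratic algorithm that treats the problem as a convex one in a single variable. We show that this convexity fails, and we determine how large an exact convex formulation must be if its constraints do not depend on the modification costs. Let the ground set have $n$ elements and each feasible set $m$ elements. For all fixed $1\le k<m$, the worst-case size is $\Theta(n^2)$ for linear and second-order cone formulations, and $\Theta(n^{3/2})$ for semidefinite formulations. The lower bounds already hold for the inverse bottleneck problem on disjoint pairs, which is solvable in $O(n\log n)$ time. We also prove that, with unrestricted $m$, the unit-cost inverse bottleneck problem on two disjoint sets needs $\Omega(n\log n)$ steps in the algebraic computation tree model.

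**Keywords:** Inverse optimization, $k$-max, bottleneck, extended formulation, semidefinite rank, lower bound.

**MSC:** 90C27, 90C22, 68Q17.

## 1. INTRODUCTION

In inverse combinatorial optimization, a feasible solution is prescribed and the data are to be changed, as cheaply as possible, until that solution is optimal; see the survey of Heuberger [1]. For linear objectives, Ahuja and Orlin [2] showed that the inverse of a linear program under the rectilinear norm is again a linear program. Bottleneck objectives require other methods, such as those of Yang and Zhang [3] for spanning trees and paths. The $k$-max objective, studied by Gorski and Ruzika [4], replaces the largest weight of a solution by the $k$-th largest.

Nhan, Nguyen, Hung and Toan [5] introduced the inverse $k$-max problem and proved that it is NP-hard. For disjoint competing sets they stated an $O(n^2\log n)$ algorithm, with improvements to $O(n\log n)$ for unit costs and for $k=1$. Their method parameterizes the problem by a threshold and relies on the convexity of the resulting cost function. Example 2 below shows that this function need not be convex. Convexity can be restored by adding variables, and the disjunctive method of Balas [6] then gives a linear program of quadratic size. We ask whether any convex formulation can be smaller.

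The following facts form the background of this question.

1. Lower bounds for linear formulations go back to Yannakakis [7]. One tool is the fooling set, whose size is at most quadratic in the dimension [8]. Friesen et al. [9] attained the quadratic order with matrices that have entries of both signs. Conforti, Di Summa and Faenza [10] showed that Balas' method can be optimal in its number of additional variables. Saunderson [11] used chains of faces to exclude certain conic formulations altogether.

2. Semidefinite formulations correspond to positive semidefinite factorizations of slack matrices [12, 13]. Superpolynomial and exponential lower bounds are known for NP-hard problems [14, 15]. For an easy problem the issue is the exact exponent. Arguments that use only the zeros of a slack matrix cannot settle it, since they never give more than the rank of the matrix [16], which is $O(n)$ here.

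3. Semidefinite formulations can be polynomially smaller than linear ones. Fawzi, Saunderson and Parrilo [17] showed this for certain cyclic polytopes by means of sparse sums of squares.

We are not aware of earlier bounds on formulations of the inverse $k$-max problem. For disjoint competing sets of size $m$, with $1\le k<m$ fixed, we obtain the following worst-case sizes of exact formulations whose constraints are independent of the costs.

| Formulation | Measure of size | Worst case |
|---|---|---|
| linear | number of inequalities | $\Theta(n^2)$ |
| second-order cone | number of cones, of any dimensions | $\Theta(n^2)$ |
| semidefinite | order of the matrix | $\Theta(n^{3/2})$ |

The main result is the last line. Its lower bound comes from an elementary argument that uses the positive slacks as well as the zeros. Its upper bound holds for arbitrary real weights and limits.

Section 2 sets up the problem and proves the lower bounds on formulations. Section 3 constructs matching formulations. It also shows that the two $O(n\log n)$ bounds of [5] cannot be lowered in the algebraic computation tree model.

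## 2. PROBLEM SETTING AND COMPLEXITY

Let $E$ be a set of $n$ elements with weights $w(e)$, and let $F_0,F_1,\dots,F_p$, with $p\ge1$, be subsets of $E$ of size $m$. We write $K(F)$ for the $k$-th largest weight in $F$. Each weight may be replaced by a value $\widetilde w(e)\in[\underline w(e),\bar w(e)]$, where $0<\underline w(e)\le w(e)\le\bar w(e)$. Such a modification is *feasible* if $\widetilde K(F_0)\le\widetilde K(F_i)$ for all $i$, where $\widetilde K$ refers to the new weights. Given costs $c\ge0$, we minimize $\sum_e c(e)|\widetilde w(e)-w(e)|$ over feasible modifications and denote the minimum by $\mathrm{OPT}(c)$.

Throughout, we assume that a feasible modification exists and that $F_1,\dots,F_p$ are pairwise disjoint. As in [5], the set $F_0$ may meet the others. Thus $(p+1)m\le2n$. We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$.

The *modification polyhedron* is
$$P=\operatorname{conv}\{(|\widetilde w(e)-w(e)|)_{e\in E}:\widetilde w\text{ is feasible}\}+\mathbb R^E_+ .$$
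It does not depend on $c$, and $\mathrm{OPT}(c)=\min_{x\in P}c^{\mathsf T}x$.

To describe $P$, we use the threshold of [5]. Put $k_0=m-k+1$ and $g_0(e,t)=(w(e)-t)^+$. For $i\ge1$, put $k_i=k$ and $g_i(e,t)=(t-w(e))^+$. Let $\mathcal D_0(t)$ consist of the $k_0$-subsets of $\{e\in F_0:\underline w(e)\le t\}$. For $i\ge1$, let $\mathcal D_i(t)$ consist of the $k$-subsets of $\{e\in F_i:\bar w(e)\ge t\}$.

Let $T$ be the set of those values $t$ among the numbers $w(e),\underline w(e),\bar w(e)$ for which every $\mathcal D_i(t)$ is nonempty. Then $|T|\le3n$. A *plan* is a tuple $\xi=(t;S_0,\dots,S_p)$ with $t\in T$ and $S_i\in\mathcal D_i(t)$. Its vector is
$$x^\xi(e)=\sum_{i:\,e\in S_i}g_i(e,t).$$
At most one term of this sum is nonzero.

**Proposition 1.** *We have $P=\operatorname{conv}\{x^\xi:\xi\text{ is a plan}\}+\mathbb R^E_+$. Consequently $\mathrm{OPT}(c)=\min_{t\in T}C(t)$, where*
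$$C(t)=\sum_{i=0}^p\ \min_{S\in\mathcal D_i(t)}\ \sum_{e\in S}c(e)g_i(e,t).$$

*Proof.* For the moment, allow any real threshold in a plan. Lower to $t$ the weights in $S_0$ that exceed $t$, and raise to $t$ the weights in $S_1\cup\dots\cup S_p$ that are below $t$. Then $\widetilde K(F_0)\le t\le\widetilde K(F_i)$ for $i\ge1$, and the vector of changes is $x^\xi$.

Conversely, let $\widetilde w$ be feasible. Take $t=\widetilde K(F_0)$, let $S_0$ consist of the $k_0$ lightest elements of $F_0$, and let $S_i$ consist of the $k$ heaviest elements of $F_i$, all with respect to $\widetilde w$. Then $x^\xi(e)\le|\widetilde w(e)-w(e)|$ for every $e$.

Finally, fix $S_0,\dots,S_p$. The permitted thresholds form a closed interval with endpoints in $T$, on which $x^\xi$ is affine between consecutive points of $T$. Hence thresholds in $T$ suffice. $\square$

**Example 2.** Let $k=1$, and let all weights be allowed to range over $[1,8]$. Let $F_0$ have two elements with weights $7,8$ and costs $1,2$. Let $F_1$ have two other elements with weights $6,1$ and costs $6,1$. Then
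$$C(6)=5,\qquad C(7)=8,\qquad C(8)=7.$$
Thus $C$ is not convex on $[6,8]$, contrary to [5, Proposition 6]. The binary search of [5] compares $C(7)$ with $C(8)$ and discards the optimal threshold $6$.

The running time claimed in [5, Theorem 7] is nevertheless attainable. By linear-time selection, one can evaluate $C$ on $T$ in $O(n^2)$ time. For $m=2$, each term of $C$ has $O(1)$ affine pieces, so sorting and sweeping take only $O(n\log n)$ time.

We now define convex formulations. A *formulation* over closed convex cones $\mathcal K_1,\dots,\mathcal K_s$ consists of a set
$$Q=\{z\in L:\mathcal A_l(z)\in\mathcal K_l\text{ for }l=1,\dots,s\}$$
and a linear map $\pi$ with $\pi(Q)=P$. Here $L$ is an affine space and the maps $\mathcal A_l$ are affine. Variables and linear equations are not counted, and all coefficients may depend arbitrarily on the sets, weights and limits.

One could ask only that $\min_{z\in Q}c^{\mathsf T}\pi(z)=\mathrm{OPT}(c)$ for every $c\ge0$. Then $\pi(Q)$ lies in $P$ and contains all its vertices, so adding the $n$ inequalities $x\ge\pi(z)$ gives a formulation in our sense.

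A formulation is *linear* if all cones are half-lines. It is *semidefinite of order $r$* if it has one cone, that of the positive semidefinite $r\times r$ matrices. Several matrix or scalar inequalities are combined as diagonal blocks.

The *height* $h(\mathcal K)$ is the largest number of strict inclusions in a chain of nonempty faces of $\mathcal K$; compare [11]. A half-line has height $1$, and a second-order cone of any dimension has height at most $2$. The semidefinite cone of order $d$ has height $d$, and any cone in $\mathbb R^d$ has height at most $d$.

All lower bounds on formulations come from one family. For $N\ge3$, the instance $I_N$ has $k=1$, $m=2$ and $n=4N+2$. It consists of the following disjoint pairs. To simplify the formulas we list weights and limits decreased by $2$, which does not affect $P$.

- The prescribed set is $F_0=\{e_0,e_0'\}$, and both elements have weight $N$.
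- For each $j\in[N]$ there is a pair $\{a_j,a_j'\}$ with $w(a_j)=-1$ and $w(a'_j)=0$.
- For each $\theta\in[N]$ there is a pair $\{b_\theta,b_\theta'\}$, and both elements have weight $\theta$.

Every weight may range over $[-1,N]$. A plan has $S_0=F_0$ and selects one element from each other pair.

**Proposition 3.** *For the instance $I_N$, there are affine functions $s_{j,\theta}$, nonnegative on $P$, and points $x^{i,t}\in P$, where $i,j,t,\theta\in[N]$, such that*
$$
s_{j,\theta}(x^{i,t})=\begin{cases}(\theta-t)^+&\text{if }j=i,\\ (t-\theta)^+&\text{if }j\ne i.\end{cases}\tag{1}
$$

*Proof.* Given $j$ and $\theta$, set
$$c(a_j)=\theta,\qquad c(a'_j)=c(e_0)=\theta+1,\qquad c(b_\theta)=c(b'_\theta)=1,$$
and let all other costs be zero. Define $s_{j,\theta}(x)=c^{\mathsf T}x-(\theta+1)N$.

A plan with threshold $t\ge0$ pays $(\theta+1)(N-t)$ for $e_0$ and $(t-\theta)^+$ for the pair $\{b_\theta,b'_\theta\}$. In addition, it pays $\theta(t+1)$ if it selects $a_j$, and $(\theta+1)t$ if it selects $a_j'$. So $s_{j,\theta}(x^\xi)$ equals $(\theta-t)^+$ in the first case and $(t-\theta)^+$ in the second. A plan with threshold $-1$ pays more than $(\theta+1)N$ for $e_0$ alone. Hence $s_{j,\theta}\ge0$ on $P$.

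Let $x^{i,t}$ be the vector of the plan with threshold $t$ that selects $a_i$, all $a'_j$ with $j\ne i$, and all $b_\theta$. This gives (1). $\square$

Given a formulation for $I_N$, we regard $s_{j,\theta}$ as a function on $Q$ through $\pi$, and we fix points $z^{i,t}\in Q$ with $\pi(z^{i,t})=x^{i,t}$. The first bound combines a fooling set with chains of faces.

**Theorem 4.** *Every formulation for $I_N$ over cones $\mathcal K_1,\dots,\mathcal K_s$ satisfies*
$$\sum_{l=1}^s h(\mathcal K_l)^2\ge N(N-1).$$
*In particular, a linear formulation has at least $N(N-1)$ inequalities, and a second-order cone formulation has at least $N(N-1)/4$ cones.*

*Proof.* For $\gamma=(i,t)\in[N]\times[N-1]$, let $Q_\gamma=\{z\in Q:s_{i,t+1}(z)=0\}$. This set is convex and contains $z^{i,t+1}$. By (1),
$$z^{i,t}\notin Q_{(i,t)},\qquad z^{i,t'}\in Q_{(i,t)}\ \text{ if }t'>t,\qquad z^{j,t'}\in Q_{(i,t)}\ \text{ if }j\ne i,\ t'\le t.\tag{2}$$

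Choose $z_0$ in the relative interior of $Q_\gamma$. Let $\Phi_l^\gamma$ be the face of $\mathcal K_l$ that has $\mathcal A_l(z_0)$ in its relative interior [18, Theorem 18.2]. We claim that a point $z\in Q$ lies in $Q_\gamma$ if and only if $\mathcal A_l(z)\in\Phi^\gamma_l$ for all $l$.

For small $\varepsilon>0$, put $z'=z_0+\varepsilon(z_0-z)$. If $z\in Q_\gamma$, then $z'\in Q_\gamma$, and the definition of a face gives $\mathcal A_l(z)\in\Phi_l^\gamma$. Conversely, if $\mathcal A_l(z)\in\Phi_l^\gamma$ for all $l$, then $z'\in Q$. In that case $0\le s_{i,t+1}(z')=-\varepsilon s_{i,t+1}(z)$, so $z\in Q_\gamma$.

By the claim, we can assign each $\gamma$ to an index $l$ with $\mathcal A_l(z^\gamma)\notin\Phi_l^\gamma$. Suppose that $\gamma_1,\dots,\gamma_q$ are assigned to $l$ and that $z^{\gamma_v}\in Q_{\gamma_u}$ whenever $u<v$. Then
$$\mathcal K_l\supsetneq\Phi_l^{\gamma_1}\supsetneq\Phi_l^{\gamma_1}\cap\Phi_l^{\gamma_2}\supsetneq\dots\supsetneq\Phi_l^{\gamma_1}\cap\dots\cap\Phi_l^{\gamma_q},$$
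because $\mathcal A_l(z^{\gamma_v})$ witnesses the $v$-th strict inclusion. All these sets are faces containing the origin, so $q\le h(\mathcal K_l)$.

By (2), this applies to pairs with a common first coordinate, listed by increasing $t$. It also applies to pairs with distinct first coordinates, listed by nonincreasing $t$. Thus the pairs assigned to $l$ have at most $h(\mathcal K_l)$ different first coordinates, and each occurs at most $h(\mathcal K_l)$ times. Summing over $l$ proves the theorem. $\square$

For a single large matrix inequality, Theorem 4 gives only a linear bound. To go further, we isolate one pair $\{a_i,a'_i\}$ that uses few dimensions of the matrix, and then apply a rank argument to that pair.

**Theorem 5.** *Every semidefinite formulation for $I_N$ has order*
$$r\ge N\left(\sqrt{2N-6}-\tfrac12\right).$$

*Proof.* We begin with the standard factorization [12, 13]. Let $z_0$ lie in the relative interior of $Q$. The kernel of $\mathcal A(z_0)$ is contained in the kernel of $\mathcal A(z)$ for every $z$ in the affine hull of $Q$. Replace $L$ by this affine hull and restrict all matrices to the range of $\mathcal A(z_0)$. This does not increase $r$, and it makes $z_0$ strictly feasible.

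Each $s_{j,\theta}$ has minimum zero on $Q$. Semidefinite duality therefore gives $A_{j,\theta}\succeq0$ with $s_{j,\theta}(z)=\langle A_{j,\theta},\mathcal A(z)\rangle$ on $L$. With $B_{i,t}=\mathcal A(z^{i,t})\succeq0$, the numbers in (1) equal $\langle A_{j,\theta},B_{i,t}\rangle$.

Let $R_{j,\theta}$ be the range of $A_{j,\theta}$, and put
$$V_\theta=\sum_{j}\sum_{\theta'\ge\theta}R_{j,\theta'},\qquad V^i_\theta=\sum_{j\ne i}\sum_{\theta'\ge\theta}R_{j,\theta'},\qquad V_{N+1}=\{0\}.$$
For $\theta=N,N-1,\dots,1$, extend the current basis of $V_{\theta+1}$ to a basis of $V_\theta$. Take each new vector from one of the spaces $R_{j,\theta}$, and give it the label $j$.

At most $r$ vectors are chosen in total. So some label $i$ occurs $\rho\le r/N$ times. Let $U$ be the span of the vectors with this label. By construction,
$$R_{i,\theta}\subseteq V_\theta\subseteq U+V^i_\theta\qquad\text{for every }\theta.$$

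Write $A_{i,\theta}=\sum_l v_lv_l^{\mathsf T}$ with $v_l\in R_{i,\theta}$. Split $v_l=u_l+v'_l$ with $u_l\in U$ and $v'_l\in V^i_\theta$. Define
$$A'_\theta=\sum_l u_lu_l^{\mathsf T},\qquad G(\theta,t)=\langle A'_\theta,B_{i,t}\rangle\ge0 .$$
The matrices $A'_\theta$ are symmetric with range in $U$. They therefore lie in a space of dimension $\rho(\rho+1)/2$, and the $N\times N$ matrix $G$ has at most this rank.

Suppose that $\theta\ge t$. For $j\ne i$ and $\theta'\ge\theta$, equation (1) gives $\langle A_{j,\theta'},B_{i,t}\rangle=0$. Both matrices are positive semidefinite, so $B_{i,t}$ annihilates $R_{j,\theta'}$. Hence it annihilates $V^i_\theta$, and
$$G(\theta,t)=\langle A_{i,\theta},B_{i,t}\rangle=\theta-t\qquad\text{for }\theta\ge t.$$

The matrix with entries $G(\theta,t)-(\theta-t)$ thus vanishes for $\theta\ge t$. It is strictly positive for $\theta<t$, because $G\ge0$. So it has rank $N-1$. The matrix with entries $\theta-t$ has rank $2$, and we conclude that
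$$\frac{\rho(\rho+1)}2\ge\operatorname{rank}G\ge N-3 .$$
This gives $\rho\ge\sqrt{2N-6}-\frac12$, and $r\ge N\rho$ completes the proof. $\square$

**Corollary 6.** *Fix $1\le k<m$. For all large $n$, there is an instance with disjoint sets whose linear and second-order cone formulations have size $\Omega(n^2)$, and whose semidefinite formulations have order $\Omega(n^{3/2})$.*

*Proof.* To each pair of $I_N$, add $k-1$ new elements of weight $N$ and $m-k-1$ new elements of weight $-1$, none of which may be changed. The $k$-th largest weight of the enlarged set always equals the larger weight of the pair. The new polyhedron therefore projects onto the old one.

There are now $m(2N+1)$ elements. Take $N$ as large as possible, and add elements lying in no set to reach exactly $n$. $\square$

## 3. MATCHING FORMULATIONS AND SPECIAL CASES

### 3.1. Special Properties of the Problem

The semidefinite formulation rests on two facts. The first decomposes a choice among affine functions into choices between two alternatives.

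**Proposition 7.** *Let $\ell_1,\dots,\ell_M$ be affine functions of one variable, and let $T'\subset\mathbb R$ be finite and nonempty. There are numbers $\delta_v\ge0$, affine functions $d_1,\dots,d_{M-1}$ and signs $\sigma_u(v)\in\{-1,1\}$ such that, for all $v\in[M]$ and $t\in T'$,*
$$\ell_v(t)-\min_{v'}\ell_{v'}(t)=\delta_v+\sum_{u=1}^{M-1}\big(\sigma_u(v)\,d_u(t)\big)^+ .$$

*Proof.* Let $g=\min_v\ell_v$ and $\delta_v=\min_{t\in T'}(\ell_v(t)-g(t))$. Replace $\ell_v$ by $\ell_v-\delta_v$. This leaves $g$ unchanged on $T'$, and now each $\ell_v$ agrees with $g$ at some $\tau_v\in T'$. Number the functions by nonincreasing slope.

Fix $t\in T'$. If $t\ge\tau_v$, then $\ell_v(t)\le\ell_u(t)$ for all $u<v$. If $t\le\tau_v$, the same holds for all $u>v$. Hence no term of the sequence $\ell_1(t),\dots,\ell_M(t)$ exceeds both an earlier and a later term. The sequence is therefore nonincreasing up to a minimum and nondecreasing afterwards. With $d_u=\ell_{u+1}-\ell_u$, telescoping gives
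$$\ell_v(t)-g(t)=\sum_{u<v}d_u(t)^++\sum_{u\ge v}(-d_u(t))^+ .\qquad\square$$

The second fact is the source of the square root. A similar saving is known for the matrix with zeros on the diagonal and ones elsewhere [19]. Here we need it for the distances between arbitrarily spaced points.

**Proposition 8.** *For every finite nonempty $T'\subset\mathbb R$, there is a space $\mathcal S(T')$ of functions on $T'$ with the following properties. It contains the constants, it has dimension at most $8\lceil\sqrt{|T'|}\,\rceil$, and for every affine function $d$, the function $|d|$ on $T'$ is a sum of squares of its members.*

*Proof.* Let $q=\lceil\sqrt{|T'|}\,\rceil$. Cover $T'$ by $q$ disjoint bounded open intervals, called cells, each containing at most $q$ of its points. Let $\nu(t)\in[q]$ be the position of $t$ among the points of its cell. For $t$ in the cell $(\zeta,\zeta')$, put
$$\alpha(t)=\frac{t-\zeta}{\sqrt{\zeta'-\zeta}},\qquad\beta(t)=\frac{\zeta'-t}{\sqrt{\zeta'-\zeta}},\qquad\eta(t)=\sqrt{\alpha(t)\beta(t)} .$$
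Then
$$\alpha(t)^2+\eta(t)^2=t-\zeta,\qquad\beta(t)^2+\eta(t)^2=\zeta'-t.\tag{3}$$

Let $\mathcal S(T')$ be spanned by the following $8q$ functions:

- for each cell, its indicator multiplied by each of $1,\alpha,\beta,\eta,\sqrt\alpha,\sqrt\beta,\sqrt\eta$;
- for each $j\in[q]$, the function $\sqrt{\eta(t)}\,\mathbf 1[\nu(t)=j]$.

On $T'$, every $|d|$ is a nonnegative combination of the constant $1$ and the functions $|t-\theta|$ with $\theta\in T'$. So it suffices to treat $|t-\theta|$. Let $J$ be the cell containing $\theta$.

For $t\in J\cap T'$, put $X=\alpha(t)\beta(\theta)$ and $Y=\beta(t)\alpha(\theta)$. Then $X-Y=t-\theta$ and $\sqrt{XY}=\eta(\theta)\eta(t)$. Hence
$$|t-\theta|=\big(\sqrt X-\sqrt Y\big)^2+2\eta(\theta)\eta(t)\big(1-\kappa_{\nu(t)}\big),\qquad\kappa_{\nu(t)}:=\frac{\min\{X,Y\}}{\sqrt{XY}}\in(0,1].\tag{4}$$
Set $\kappa_j=0$ for positions $j$ that do not occur in $J$. On all of $T'$, define
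$$H(t)=\eta(\theta)\eta(t)\Big[\big(\kappa_{\nu(t)}-\mathbf 1[t\in J]\big)^2+\big(1-\kappa_{\nu(t)}^2\big)\Big].$$
This is a sum of two squares of members of $\mathcal S(T')$. On $J$ it equals the second term of (4), and outside $J$ it equals $\eta(\theta)\eta(t)$.

It remains to treat $|t-\theta|-H(t)$, which we may do separately on each cell. On $J$ it equals $(\sqrt X-\sqrt Y)^2$, the square of a combination of $\sqrt\alpha$ and $\sqrt\beta$. On a cell $(\zeta,\zeta')$ to the right of $J$, equation (3) gives
$$t-\theta-\eta(\theta)\eta(t)=\alpha(t)^2+\Big(\eta(t)-\frac{\eta(\theta)}2\Big)^2+\Big(\zeta-\theta-\frac{\eta(\theta)^2}4\Big).$$
The last term is a nonnegative constant, since (3) applied to $\theta$ gives $\eta(\theta)^2\le\zeta-\theta$. Cells to the left of $J$ are symmetric, with $\beta$ in place of $\alpha$. $\square$

### 3.2. Construction of the Formulations

The linear formulation is an application of the method of Balas [6].

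**Theorem 9.** *For all $k$ and $m$, every instance with disjoint competing sets has a linear formulation with $O(n^2)$ inequalities.*

*Proof.* Introduce variables $\lambda_t$ and $y_{t,i,e}$ for $t\in T$, $0\le i\le p$ and $e\in F_i$. Impose
$$\sum_t\lambda_t=1,\qquad0\le y_{t,i,e}\le\lambda_t,\qquad\sum_{e\in F_i}y_{t,i,e}=k_i\lambda_t,\qquad x(e)\ge\sum_t\sum_{i:\,e\in F_i}g_i(e,t)\,y_{t,i,e}.$$
Require also that $y_{t,i,e}=0$ if $e$ belongs to no member of $\mathcal D_i(t)$.

When $\lambda_t>0$, the vector $(y_{t,i,e}/\lambda_t)_{e\in F_i}$ ranges over the convex hull of the incidence vectors of $\mathcal D_i(t)$, independently for each $i$. By Proposition 1, the projection onto $x$ is $P$. The bound follows from $|T|\le3n$ and $(p+1)m\le2n$. $\square$

**Theorem 10.** *An instance with disjoint competing sets has a semidefinite formulation*

*i) of order $O(2^m n^{3/2})$, for any $k$ and any limits;*

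*ii) of order $O(n^{3/2})$, for any $m$, if $k=1$ and all elements have the same upper limit $\bar w(e)$.*

*Proof.* We proceed in two steps. The first is the usual passage from sums of squares to a moment matrix; see [17].

**Step 1: Reduction to sums of squares.** Let $\mathcal L$ be a space of functions on the set of plans, with basis $f_1,\dots,f_r$. Suppose that, for every $c\ge0$, the function $\xi\mapsto c^{\mathsf T}x^\xi-\mathrm{OPT}(c)$ is a sum of squares of members of $\mathcal L$. Consider the following system in $x$ and free real variables $\mu_\xi$:
$$\sum_\xi\mu_\xi=1,\qquad\Big(\sum_\xi\mu_\xi f_u(\xi)f_v(\xi)\Big)_{u,v\in[r]}\succeq0,\qquad x\ge\sum_\xi\mu_\xi x^\xi .$$

Every probability vector $\mu$ satisfies the first two conditions, so the projection onto $x$ contains $P$. Conversely, every solution satisfies
$$c^{\mathsf T}x-\mathrm{OPT}(c)\ge\sum_\xi\mu_\xi\big(c^{\mathsf T}x^\xi-\mathrm{OPT}(c)\big)\ge0\qquad\text{for all }c\ge0,$$
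and hence $x\in P$. This is a formulation of order $r+n$. It depends on $\mu$ only through $O(r^2+n)$ linear forms, so that many variables suffice.

**Step 2: Choice of $\mathcal L$.** Put $\ell_{i,S}(t)=\sum_{e\in S}c(e)g_i(e,t)$. For a plan $\xi=(t;S_0,\dots,S_p)$, we have
$$c^{\mathsf T}x^\xi-\mathrm{OPT}(c)=\big(C(t)-\mathrm{OPT}(c)\big)+\sum_{i=0}^p\Delta_i(\xi),\qquad\Delta_i(\xi)=\ell_{i,S_i}(t)-\min_{S\in\mathcal D_i(t)}\ell_{i,S}(t).$$
We include in $\mathcal L$ all functions of $t$ alone. They contribute at most $3n$ dimensions, and they make the first term a square.

Call a nonempty set $T'\subseteq T$ a *piece for $i$* if $\mathcal D_i(t)$ is constant on $T'$ and each $g_i(e,\cdot)$ with $e\in F_i$ is affine on $T'$. Let $M$ be the size of $\mathcal D_i(t)$ on such a piece. To *use* the piece, we include in $\mathcal L$ the functions
$$\mathbf 1[S_i=S]\,f(t),\qquad S\in\mathcal D_i(t),\quad f\in\mathcal S(T'),$$
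where $f$ is extended by zero outside $T'$. They contribute $O(M\sqrt n)$ dimensions and do not depend on $c$.

We claim that $\mathbf 1[t\in T']\,\Delta_i$ is then a sum of squares of members of $\mathcal L$. By Proposition 7, on $T'$ the function $\Delta_i$ is the sum of a number $\delta_{S_i}\ge0$ and terms of the form $(\sigma(S_i)d(t))^+$. The first summand is the square of $\sqrt{\delta_{S_i}}\,\mathbf 1[t\in T']\in\mathcal L$.

For the other terms, let $\chi(t)\in\{-1,1\}$ be the sign of $d(t)$, chosen arbitrarily where $d$ vanishes. By Proposition 8, write $|d|=\sum_l\varphi_l^2$ on $T'$ with $\varphi_l\in\mathcal S(T')$. Then
$$\mathbf 1[t\in T']\,\big(\sigma(S_i)d(t)\big)^+=\frac14\sum_l\big(\sigma(S_i)\varphi_l(t)+\chi(t)\varphi_l(t)\big)^2 .$$
The function $\sigma(S_i)\varphi_l(t)$ is a combination of the functions just included, and $\chi(t)\varphi_l(t)$ depends on $t$ alone. This proves the claim.

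For i), consider the at most $3m$ weights and limits of the elements of $F_i$. These values and the open intervals they determine split $T$ into at most $6m+1$ pieces for $i$, each with $M\le2^m$. Using all of them gives
$$\dim\mathcal L=O\big(n+(p+1)m2^m\sqrt n\big)=O(2^mn^{3/2}).$$

For ii), we always have $S_0=F_0$, so $\Delta_0=0$. For $i\ge1$, the family $\mathcal D_i(t)$ consists of all singletons of $F_i$. The thresholds $t\ge K(F_i)$, if there are any, form a single piece with $M=m$, and we use it. For $t<K(F_i)$, the minimum in $\Delta_i$ is zero. Thus
$$\mathbf 1[t<K(F_i)]\,\Delta_i=\sum_{e\in F_i}c(e)\,\mathbf 1\big[S_i=\{e\},\ t<K(F_i)\big]\,g_i(e,t).$$
We include in $\mathcal L$ the square roots of the $m$ functions that multiply the costs $c(e)$. In total, $\dim\mathcal L=O(n+pm\sqrt n)=O(n^{3/2})$. $\square$

Case ii) includes unrestricted increases, since no weight needs to be raised above the largest original weight. Combining Corollary 6 with Theorems 9 and 10 gives the main result.

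**Corollary 11.** *Fix $1\le k<m$. Over all instances with $n$ elements and disjoint competing sets, the worst-case size of a smallest formulation is $\Theta(n^2)$ for linear and second-order cone formulations, and $\Theta(n^{3/2})$ for semidefinite formulations. The same orders hold for $k=1$ and unrestricted $m$ among instances with a common upper limit.*

### 3.3. Limits of Improvement for Special Situations

We finally turn to running times. Theorems 9 and 10 of [5] state $O(n\log n)$ bounds for unit costs and for $k=1$. In the algebraic computation tree model, neither can be lowered, even when both restrictions hold together.

We use the theorem of Ben-Or [20]: an algebraic computation tree that decides membership in a subset of $\mathbb R^m$ with $\nu$ connected components has depth $\Omega(\log\nu-m)$.

**Theorem 12.** *Computing the optimal cost requires depth $\Omega(n\log n)$ in the algebraic computation tree model, even for $k=1$, unit costs and two disjoint feasible sets of size $n/2$.*

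*Proof.* Given $y\in[1,m]^m$, put $Z=m(m+1)/2$ and $W=Z+2m$. Let $F_0$ have the weights $W,W-1,\dots,W-m+1$. Each of them may be lowered as far as $W-m$ and may not be raised. Let $F_1=\{e_1,\dots,e_m\}$, where
$$\bar w(e_j)=W-y_j,\qquad\underline w(e_j)=w(e_j)=W-y_j-Z+\frac{y_j(y_j+1)}2 .$$
These data are positive and can be computed with $O(m)$ operations.

Consider a solution that selects $e_j$ and has threshold $W-\tau$. The limits require $y_j\le\tau\le m$, and the cost is
$$D(\tau)+\big(W-\tau-w(e_j)\big)^+,\qquad D(\tau)=\sum_{l=0}^{m-1}(\tau-l)^+ .$$
On this range the slope of $D$ is at least $1$, so the minimum is attained at $\tau=y_j$. Therefore
$$\mathrm{OPT}=Z+\min_j\Big(D(y_j)-\frac{y_j(y_j+1)}2\Big).$$

On $[0,m]$, the function $D$ is the piecewise linear interpolant, at the integers, of the strictly convex function $\tau(\tau+1)/2$. Hence $\mathrm{OPT}>Z$ exactly when no $y_j$ is an integer. The set of such $y\in[1,m]^m$ has $(m-1)^m$ connected components. Since $n=2m$, Ben-Or's theorem gives the result. $\square$

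## 4. CONCLUSIONS

The cost function of the inverse $k$-max problem with disjoint sets is not convex in the threshold. We determined the size needed to make the problem convex with constraints that are independent of the costs. For fixed $1\le k<m$, quadratic size is optimal for linear and second-order cone formulations, while the exact exponent for semidefinite formulations is $3/2$. These bounds concern formulations, not all algorithms: the instances that attain them are solvable in $O(n\log n)$ time. For running times, we showed that $\Omega(n\log n)$ algebraic steps are necessary in the two special cases of [5].

Two questions remain open. When $m$ is unrestricted and $k$ and the limits are arbitrary, our results place the worst-case semidefinite size only between $n^{3/2}$ and $n^2$. It would also be interesting to know whether the general problem with disjoint sets needs more than $n\log n$ algebraic steps.
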